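# A Short Proof of the Communication Bounds for Regret-Optimal Distributed Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liu, Zhang, He, Zhang, Jiang, and Li determined, up to logarithmic factors, how many messages $n$ networked learners need for nearly minimax regret over $T$ rounds. The answer is about $T$ for adversarial losses and, in fixed dimension, about $n$ for stochastic losses. We give a short, complete proof of the four bounds that make up this result. The main simplification is in the stochastic upper bound. We regard each noisy cutting plane as an exact cut for its own mini-batch and test the cuts against one random near-optimal point. No gradient error has to be estimated. This removes the assumptions of bounded gradient variance and a fat feasible region, and it lowers the dimension factor in the leading regret term from $d^{3/2}$ to $d^{1/2}$. Both lower bounds follow from a single inequality about a biased coin.**

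***Index Terms*—Message complexity, distributed online learning, cutting-plane methods.**

## I. Introduction

In distributed online convex optimization (DOCO), each learner sees only its own losses but is judged on the losses of the whole network. Low regret therefore requires communication. The main result of Liu et al. [1] says how much. It consists of the four bounds in Table I, and this paper proves all four.

**TABLE I. The main result of [1], for $n$ learners, $T$ rounds, dimension $d$, and message budget $r$**

| Bound | Statement in [1] | Proved here |
|---|---|---|
| Adversarial, lower | Regret $\Omega(n^{3/2}\max\{\sqrt T,T/\sqrt r\})$ | Same (Thm. 1) |
| Stochastic, lower | Regret $\Omega(\max\{\min\{n^2,nT\},(nT)^{1/(2-2^{-2r/n})}\})$ | Same (Thm. 2) |
| Adversarial, upper | Regret $\mathcal O(n^{3/2}\sqrt T)$ with $\mathcal O(T)$ messages | Same (Thm. 3, Cor. 3) |
| Stochastic, upper | Regret $\tilde{\mathcal O}(dn^2+d^{3/2}\sqrt{nT})$ with $\tilde{\mathcal O}(dn)$ messages | Regret $\tilde{\mathcal O}(dn^2+\sqrt{dnT})$ with $\tilde{\mathcal O}(dn)$ messages, under fewer assumptions (Thm. 4) |

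The notation $\tilde{\mathcal O}$ suppresses powers of $\ln(nT)$.

The last row is the hardest. It rests on a cutting-plane method driven by mini-batch gradients. The usual analysis shows that these gradients are close to the true ones and then follows their errors through the method. We avoid both steps. A point removed by a cut is no better than the query point *on the mini-batch that made the cut*. A random near-optimal point is removed with high probability, because very little volume survives. That point is independent of the data, so its mini-batch losses concentrate as ordinary scalar averages.

The lower bounds also share more than their original proofs suggest. We tune the bias of a coin to the number of tosses a learner can see. One toss per block of rounds gives the adversarial bound, and one toss per learner and round gives the stochastic bound. The adversarial upper bound is a telescoping sum.

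We use no lemma of [1] and no convergence or regret theorem. Beyond the Jensen and Cauchy–Schwarz inequalities, we quote only the Brunn–Minkowski inequality and Hoeffding's lemma. The upper bounds are attained by the two schemes of [1] with simplified schedules. We do not treat its secondary accelerated-gradient variant [1, Thm. 5], which is not communication-optimal.

## II. Related Work

Dekel et al. [2] obtained stochastic regret $\mathcal O(\sqrt{nT})$ by aggregating mini-batches over a spanning tree. Liu et al. [1] reduced the communication by running a few cutting-plane instances in parallel. For these they rely on Usmanova et al. [3, Lemma 3.1], which requires approximate gradients, approximate values, and a ball of near-optimal points. The other analyses of noisy cuts known to us also control the gradient error [4], [5], [6]. The closest in its assumptions is that of Feldman, Guzmán, and Vempala [4], which handles bounded losses by estimating gradients relative to the inertial ellipsoid of the current body. Recent work on DOCO concerns spectral gaps and compression [7], [8]. We know of no second proof of the result in Table I.

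Most of our ingredients are classical. The center-of-gravity method is due to Levin and Newman, and its noiseless analysis through a shrunken copy of the domain is in [9, Sec. 2.1]. Averaging over such a copy appears in the universal portfolio analysis of Blum and Kalai [10]. The volume estimate is Grünbaum's [11], and the short derivation we include is a known one. Lemma 1 is Le Cam's two-point argument [12, Ch. 2]. The time grid in Theorem 4 and the recursion in Theorem 2 come from work on switching costs and batched bandits [13], [14]. Interleaving to absorb delay goes back to [15], and losses that stay constant between communications appear in [1], [16].

Our contributions are the analysis of noisy cuts in Lemma 2, which we have not seen elsewhere, and the common derivation of the two lower bounds. Comparisons with [1] refer to the statements and proof outlines in its main text.

## III. Problem Formulation

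*Distributed OCO:* There are $n\ge2$ learners on a connected graph of diameter $D$, and there are $T\ge2$ rounds. The feasible region $\mathcal C\subset\mathbb R^d$ is compact and convex, with Euclidean diameter $W>0$. Passing to its affine hull, we may assume it has positive volume. In round $t$, learner $i$ plays $x_t^i\in\mathcal C$, observes a function $f_t^i$, and may send messages to its neighbors. These arrive before round $t+1$.

*Feedback Settings and Metrics:* In the adversarial setting the functions are arbitrary and may be chosen adaptively. With $f_t=\sum_i f_t^i$, the regret is
$$\mathcal R_i(T)=\sum_{t=1}^T f_t(x_t^i)-\min_{x\in\mathcal C}\sum_{t=1}^T f_t(x).$$
In the stochastic setting the $f_t^i$ are independent, with a law that may depend on $i$ but not on $t$. With $F=\frac1n\mathbb E f_t$, the pseudo regret is
$$\bar{\mathcal R}_i(T)=n\sum_{t=1}^T\Big(\mathbb E F(x_t^i)-\min_{\mathcal C}F\Big).$$

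*Communication Pattern:* As in [1], the pattern is static: the sender, receiver, and round of every message are fixed in advance. The lower bounds allow messages of any length. They also hold for the expected regret of randomized learners. In the upper bounds a message contains at most one vector and one scalar.

The algorithms use a given breadth-first search tree of height $\mu\le D<n$. In one *aggregation*, the learners sum their local quantities up the tree, and the root broadcasts a point computed from the sum. This takes $2\mu$ rounds and $2(n-1)$ messages.

*Conditions on Loss Functions:* We use the following three conditions.

*Definition 1 (Convexity):* At every $x\in\mathcal C$ there is a subgradient $\nabla f(x)$, chosen measurably, with $f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle$ for all $y\in\mathcal C$.

*Definition 2 (Lipschitz):* The function $f$ is $L$-Lipschitz on $\mathcal C$. Its subgradients are then taken to have norm at most $L$.

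*Definition 3 (Boundedness):* $|f|\le M$ on $\mathcal C$.

The lower bounds use the linear family of [1], which meets all the regularity conditions of that paper. For fixed $d\ge2$, it is
$$f(x)=\langle x,z\rangle,\quad z\in[0,1]^d,\qquad \mathcal C=\{x\in\mathbb R^d_{\ge0}:1\le\|x\|_1\le2\}.\tag{1}$$

*Standard Inequalities:* We quote two facts.

- **Brunn–Minkowski** [17]. For nonempty compact convex $A,B\subset\mathbb R^d$ and $0<\lambda<1$, we have $\operatorname{vol}(\lambda A+(1-\lambda)B)\ge(\operatorname{vol}A)^\lambda(\operatorname{vol}B)^{1-\lambda}$.
- **Hoeffding's lemma** [18]. If $|X|\le M$, then $\mathbb E e^{\lambda(X-\mathbb EX)}\le e^{\lambda^2M^2/2}$ for all real $\lambda$.

## IV. Communication Complexity Lower Bounds

Both bounds use the same network and the same coin. Fix an algorithm that sends at most $r$ messages.

*1) Constructing the network:* Take the path $1,2,\dots,n$. Put $\ell=\lceil n/2\rceil$ and $q=n-\ell\ge n/3$. Learners $1,\dots,\ell$ always receive the zero function. Call the other $q$ learners *sources*.

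A *crossing* is a sequence of $\ell$ messages along $\ell+1\to\ell\to\dots\to1$, sent in strictly increasing rounds. Let $t_0=0$, and let $t_k\le T$ be the first round such that $(t_{k-1},t_k]$ contains a crossing. Suppose this defines $t_1,\dots,t_m$, and set $t_{m+1}=T$. Each crossing uses $\ell$ messages and $\ell$ rounds, so
$$m\le 2\min\{r,T\}/n,\qquad t_1\ge\min\{n/2,T\}.\tag{2}$$
Since the pattern is static, information from a source can reach learner 1 only along a crossing. No crossing lies strictly between $t_k$ and $t_{k+1}$. Hence, for $0\le k\le m$,
$$\text{if }t\le t_{k+1},\text{ then }x_t^1\text{ uses no feedback from rounds after }t_k.\tag{3}$$

*2) Constructing loss functions:* Let $\sigma$ be a uniform random sign and let $0<\delta\le1$. *Coins of bias $\delta$* are $\pm1$-valued variables that, given $\sigma$, are independent with mean $\sigma\delta$. A coin $c$ determines the loss in (1) with
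$$z=\Big(\frac{1-c}2,\frac{1+c}2,1,\dots,1\Big).$$
Given $\sigma$, the mean loss has minimum $(1-\delta)/2$ over $\mathcal C$, attained at a coordinate vector $u_\sigma$. Let $\Delta_\sigma(x)\ge0$ be the excess of the mean loss at $x$ over this minimum. For every $x\in\mathcal C$,
$$\Delta_+(x)+\Delta_-(x)\ge\|x\|_1-(1-\delta)\ge\delta.\tag{4}$$

**Lemma 1:** *Let $\nu\ge0$. If $x\in\mathcal C$ is computed from $\nu$ coins of bias $\delta=1/\sqrt{\nu+1}$ and independent randomness, then $\mathbb E\Delta_\sigma(x)\ge1/(11\sqrt{\nu+1})$.*

*Proof.* Condition on the independent randomness. Let $P_\pm$ be the laws of the coin sequence given $\sigma=\pm1$. Summing over sequences and using Cauchy–Schwarz,
$$\frac1e\le(1-\delta^2)^\nu=\Big(\sum\sqrt{P_+P_-}\Big)^2\le\sum\min(P_+,P_-)\sum\max(P_+,P_-).$$
The last sum is at most 2. By (4), $\mathbb E\Delta_\sigma(x)\ge\frac\delta2\sum\min(P_+,P_-)\ge\delta/(4e)\ge\delta/11$. ∎

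### A. Communication Complexity for Adversarial DOCO

**Theorem 1:** *On the path, there are losses of the form (1) for which*
$$\mathcal R_1(T)\ge\frac{n^{3/2}T}{33\sqrt{n+2\min\{r,T\}}}.$$

For $r,T\ge n$, this is $\Omega(n^{3/2}\max\{\sqrt T,T/\sqrt r\})$. Otherwise it is $\Omega(nT)$. Regret on (1) never exceeds $2nT$, so this cap is implicit in [1] as well.

**Corollary 1:** *Worst-case regret at most $Kn^{3/2}\sqrt T$ forces $n+2r\ge T/(33K)^2$. For constant $K$ and $T\gg n$, it therefore requires $\Omega(T)$ messages.*

*Proof of Theorem 1 and Corollary 1.* Toss coins $c_0,\dots,c_m$ of bias $1/\sqrt{m+1}$. Throughout $(t_k,t_{k+1}]$, give every source the loss determined by $c_k$. By (3), learner 1 uses only $c_0,\dots,c_{k-1}$ in this block. Its plays there are thus independent of $c_k$ given $\sigma$, and Lemma 1 applies to them with $\nu=m$. Comparing with $u_\sigma$,
$$\mathbb E\mathcal R_1(T)\ge q\sum_{t=1}^T\mathbb E\Delta_\sigma(x_t^1)\ge\frac{nT}{33\sqrt{m+1}}.$$
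Some outcome of the coins gives at least this regret. Now (2) proves the theorem, and rearranging proves the corollary. ∎

*Comparison with existing works:* The construction in [1] uses unbiased losses, so its regret comes from the fluctuations of the best point in hindsight. With biased losses the comparator is explicit, and no such estimate is needed.

### B. Communication Complexity for Stochastic DOCO

**Theorem 2:** *On the path, there are distributions over losses of the form (1) for which*
$$\bar{\mathcal R}_1(T)\ge\frac1{96}\max\Big\{\min\{n^2,nT\},\ (nT)^{1/(2-2^{-2r/n})}\Big\}.$$

**Corollary 2:** *Worst-case pseudo regret at most $K\sqrt{nT}$, with $K\ge1$, forces*
$$r\ge\frac n2\log_2\frac{\ln(nT)}{4\ln(96K)}.$$
*This is $\Omega(n\ln\ln T)$ whenever $K$ is at most polylogarithmic in $nT$.*

*Proof of Theorem 2 and Corollary 2.* Give every source a fresh coin in every round. Put $a_k=qt_k$. Let $R$ be the largest pseudo regret of learner 1 over both signs $\sigma$ and the biases $1/\sqrt{a_k+1}$, $0\le k\le m$. By (3), its first $t_{k+1}$ plays use only the first $a_k$ coins. Later plays contribute nonnegative amounts, so Lemma 1 gives
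$$R\ge\frac{a_{k+1}}{11\sqrt{a_k+1}}\qquad(0\le k\le m).$$
With $A=16R$, this yields $a_1\le A$ and $a_{k+1}\le A\sqrt{a_k}$ for $k\ge1$. By induction, $a_{k+1}\le A^{2-2^{-k}}$. Since $a_{m+1}=qT$, we obtain from (2)
$$A\ge qt_1\ge\tfrac16\min\{n^2,nT\},\qquad A\ge(qT)^{1/(2-2^{-m})}\ge\tfrac13(nT)^{1/(2-2^{-2r/n})}.$$
This proves the theorem. For the corollary, put $\gamma=2^{-2r/n}$. Since $1/(2-\gamma)\ge1/2+\gamma/4$, we have $(nT)^{\gamma/4}\le96K$. Take logarithms twice. ∎

*Comparison with existing works:* The proof in [1] uses a second family of instances, with one hidden coordinate among $d$. Here the lemma behind Theorem 1 suffices.

## V. Communication-Efficient DOCO Algorithms

### A. Algorithm Design for the Adversarial Setting

The learners aggregate the gradient of one block while they play the next.

> **Algorithm 1: Block gradient descent.**
>
> Split the rounds into $B=\lceil T/b\rceil$ consecutive blocks $I_1,\dots,I_B$ of length $b\ge2\mu$, the last possibly shorter. Fix $y_1=y_2\in\mathcal C$.
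>
> 1. In block $k$, every learner plays $y_k$.
> 2. If $k\le B-2$, one aggregation during block $k+1$ collects $g_k=\sum_{t\in I_k}\sum_i\nabla f_t^i(y_k)$ and distributes $y_{k+2}=\Pi_{\mathcal C}(y_k-\eta g_k)$. Here $\Pi_{\mathcal C}$ is Euclidean projection.

**Theorem 3:** *Let the losses satisfy Definitions 1 and 2. With $\eta=W\sqrt{2/B}/(nbL)$, Algorithm 1 sends at most $2nT/b$ messages, and every learner has $\mathcal R_i(T)\le2LWn\sqrt{bT}$.*

**Corollary 3:** *The choice $b=2n$ gives regret $\mathcal O(n^{3/2}\sqrt T)$ with at most $T$ messages. The choice $b=2D$ gives regret $\mathcal O(n\sqrt{DT})$ with at most $nT/D$ messages.*

*Proof of Theorem 3.* There are at most $T/b$ aggregations, which gives the message count. For the regret, consider the update $y_{k+p}=\Pi_{\mathcal C}(y_k-\eta g_k)$ with any lag $p$, extended to all $k\le B$. Projection does not increase the distance to $x\in\mathcal C$, and $\|g_k\|\le nbL$. Hence
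$$\sum_{t\in I_k}\big(f_t(y_k)-f_t(x)\big)\le\langle g_k,y_k-x\rangle\le\frac{\|y_k-x\|^2-\|y_{k+p}-x\|^2}{2\eta}+\frac\eta2(nbL)^2.$$
On summing over $k$, at most $p$ positive distance terms remain. With $\eta=W\sqrt{p/B}/(nbL)$,
$$\mathcal R_i(T)\le\frac{pW^2}{2\eta}+\frac{\eta B}2(nbL)^2=LWnb\sqrt{pB}.\tag{5}$$
If $b\le T$, take $p=2$ and use $B\le2T/b$. If $b>T$, the trivial bound $LWnT$ suffices. ∎

*Comparison with existing works:* This is Zinkevich's calculation [19] with a lag. It uses one kind of block where [1] uses two, and it does not invoke a theorem on delayed feedback. It needs only that blocks have length at most $b$. Thus (5), with $p=3$, also proves the regret bound for the dual-block algorithm in [1, Thm. 3].

### B. Algorithm Design for the Stochastic Setting

We use the batch-to-online scheme of [1], with the center-of-gravity rule as its cutting-plane update.

> **Procedure Cut$(h_1,\dots,h_N)$.**
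>
> Set $K_1=\mathcal C$. For $k=1,\dots,N$:
>
> 1. Let $x_k$ be the centroid of $K_k$.
> 2. Let $g_k=\nabla h_k(x_k)$. If this vector is zero, replace it by a fixed nonzero vector.
> 3. Set $K_{k+1}=\{y\in K_k:\langle g_k,y-x_k\rangle\le0\}$.
>
> Return $x_\kappa$, where $\kappa$ is the first index minimizing $h_k(x_k)$.

> **Algorithm 2: Batch-to-online conversion.**
>
> Put $N=\lceil3(d+1)\ln(nT)\rceil$ and $J=\lceil\log_2\log_2T\rceil$. For $0\le j\le J$, put
> $$s_j=\big\lceil(T/N)^{1-2^{-j}}\big\rceil,\qquad \tau_j=N(s_j+2\mu).$$
>
> 1. Start instances $0,\dots,J$ of Cut in round 1 and run them in parallel.
> 2. Step $k$ of instance $j$ takes $s_j+2\mu$ rounds. Its function $h_k$ is the average of the $ns_j$ losses observed in the first $s_j$ of these rounds. One aggregation then collects $h_k(x_k)$ and $\nabla h_k(x_k)$. It distributes $x_{k+1}$, or the output if $k=N$.
> 3. Through round $\tau_0$, all learners play a fixed point of $\mathcal C$. Afterwards they play the output of the highest-numbered finished instance. Everything stops after round $T$.

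**Theorem 4:** *Let the losses satisfy Definitions 1 and 3. Algorithm 2 sends at most $2nN(J+1)=\tilde{\mathcal O}(dn)$ messages, and every learner has*
$$\bar{\mathcal R}_i(T)\le2MnN(2\mu+1)+4M+4M(J+1)\sqrt{2nNT\ln(2N)}.$$
*In particular, $\bar{\mathcal R}_i(T)=\tilde{\mathcal O}(dn^2+\sqrt{dnT})$.*

The work is in the following lemma.

**Lemma 2:** *Let $h_1,\dots,h_N$ be independent with common mean $F$. Suppose each is the average of $S$ independent functions satisfying Definitions 1 and 3. If $0<\varepsilon<1$ and $N\ge3(d+1)\ln(1/\varepsilon)$, then the output of Cut satisfies*
$$\mathbb EF(x_\kappa)-\min_{\mathcal C}F\le4M\varepsilon+2M\sqrt{2\ln(2N)/S}.$$

*Proof.*

*1) Bounding the surviving volume:* Fix the data and an index $k$. Let $X$ be uniform on $K_k$, and put $Z=\langle g_k,X\rangle$ and $G(u)=\Pr(Z\ge u)$. The caps $H_u=\{y\in K_k:\langle g_k,y\rangle\ge u\}$ satisfy
$$H_{\lambda u+(1-\lambda)v}\supseteq\lambda H_u+(1-\lambda)H_v.$$
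By Brunn–Minkowski, $\ln G$ is concave where $G>0$. Since $Z$ has a continuous law, $G(Z)$ is uniform on $[0,1]$. Jensen's inequality gives
$$\ln G(\mathbb EZ)\ge\mathbb E\ln G(Z)=-1.$$
Now $\mathbb EZ=\langle g_k,x_k\rangle$, so the cut removes at least a $1/e$ fraction of $K_k$. It leaves positive volume, because the centroid is an interior point. As $1-1/e<e^{-1/3}$,
$$\operatorname{vol}K_{N+1}\le\varepsilon^{d+1}\operatorname{vol}\mathcal C.\tag{6}$$

*2) Comparing with a random point:* Let $x^*$ minimize $F$. For the analysis only, draw $Y$ uniformly from $(1-\varepsilon)x^*+\varepsilon\mathcal C$, independently of the data. Convexity gives $F(Y)\le F(x^*)+2M\varepsilon$. The set from which $Y$ is drawn has volume $\varepsilon^d\operatorname{vol}\mathcal C$, so (6) gives $\Pr(Y\in K_{N+1})\le\varepsilon$.

If $Y\notin K_{N+1}$, then some cut $k$ removes $Y$, and
$$h_\kappa(x_\kappa)\le h_k(x_k)\le h_k(Y).$$
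The first inequality is the choice of $\kappa$. The second is Definition 1 for $h_k$; when the subgradient was zero, it holds because $x_k$ minimizes $h_k$. If instead $Y\in K_{N+1}$, we use $|F|\le M$. In both cases,
$$F(x_\kappa)-F(Y)\le\max_k|(h_k-F)(x_k)|+\max_k|(h_k-F)(Y)|+2M\,\mathbf 1\{Y\in K_{N+1}\}.\tag{7}$$

*3) Bounding the scalar errors:* Both $x_k$ and $Y$ are independent of $h_k$. Let $e_1,\dots,e_N$ be either of the two error sequences in (7). Conditioning on the evaluation point and applying Hoeffding's lemma to the $S$ summands gives $\mathbb E\exp(\pm\lambda e_k)\le\exp(\lambda^2M^2/(2S))$. Hence, for $\lambda>0$,
$$\exp\Big(\lambda\,\mathbb E\max_k|e_k|\Big)\le\sum_k\mathbb E\big[\exp(\lambda e_k)+\exp(-\lambda e_k)\big]\le2N\exp\frac{\lambda^2M^2}{2S}.$$
Taking $\lambda=\sqrt{2S\ln(2N)}/M$ gives $\mathbb E\max_k|e_k|\le M\sqrt{2\ln(2N)/S}$. Now take expectations in (7). ∎

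*Proof of Theorem 4.* There are at most $N(J+1)$ aggregations, which gives the message count. Since $s_0=1$, the rounds up to $\tau_0$ contribute at most $2MnN(2\mu+1)$ to the regret. If $T<N$, there are no other rounds. So assume $V=T/N\ge1$.

We claim that the output of instance $j$ is played for at most $2\sqrt{NTs_j}$ rounds. For $j<J$,
$$\tau_{j+1}-\tau_j\le Ns_{j+1}\le2NV^{1-2^{-j-1}}\le2N\sqrt{Vs_j}=2\sqrt{NTs_j}.$$
For $j=J$, we have $V^{2^{-J}}\le2$. Thus $s_J\ge V/2$ and $T\le2\sqrt{NTs_J}$.

Apply Lemma 2 with $S=ns_j$ and $\varepsilon=1/(nT)$. Each round that uses the output of instance $j$ contributes at most
$$\frac{4M}T+2M\sqrt{\frac{2n\ln(2N)}{s_j}}.$$
The first terms total at most $4M$. By the claim, the second terms total at most $4M\sqrt{2nNT\ln(2N)}$ for each $j$. Sum over $j$. The asymptotic form follows from $\mu<n$ and $N\le T$. ∎

*Comparison with existing works:* Theorem 4 of [1] also assumes a fat feasible region and bounded gradient variance. Neither is needed here, because (7) involves only function values. The schedule is simpler too: every instance makes the same number of cuts, so there is no sequence of target accuracies to tune. The outer logarithm in $J$ is taken in base 2 so that $T^{2^{-J}}$ stays bounded. The count $\ln\ln T$ printed in [1] should be read in the same way.

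*Other cutting-plane rules:* Exact centroids are expensive to compute, and Theorem 4, like its counterpart in [1], makes no claim about local running time. However, centroids enter the proof only through (6). Steps 2 and 3 apply unchanged to any rule that chooses $x_k\in\mathcal C$ from earlier batches, once it has made enough cuts to guarantee (6).

## VI. Conclusion

We have proved the four bounds that make up the main result of [1]. One coin inequality gives both lower bounds, and a telescoping sum gives the adversarial upper bound. For the stochastic upper bound, a comparator drawn independently of the data replaces the analysis of gradient errors. The resulting guarantee holds for all bounded convex losses on any compact convex region, and its leading regret term is smaller by a factor of $d$, up to logarithms.
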